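# The Cost of Invariance in Fractile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fractile regression function is unchanged by increasing transformations of the individual covariates. An estimate shares this property when it uses the covariates only through their ranks. We find the minimax rate at an interior point, with and without this restriction, up to factors $n^{o(1)}$. The $d\ge2$ covariates have a density on the unit cube that is bounded away from zero and Hölder of order $\alpha_j\le1$ in coordinate $j$, and the fractile surface is Hölder of order $\beta\ge1$. The best invariant rate is the slower of the unrestricted rate and $n^{-2\min_{j<d}\alpha_j}$. When the $\alpha_j$ are equal, invariance can therefore cost a power of $n$ with two covariates, but never with three or more. The lower bound for ranks needs only polynomial surfaces, and is proved by matching iterated integrals of paths.

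KEY WORDS: Generated covariates, invariance, minimax lower bound, path signature, ranks, Rosenblatt transformation.

## 1 Introduction

Regression functions from different populations are hard to compare when the covariates are recorded on different scales. Building on Mahalanobis (1960), Sen and Chaudhuri, in the report *On Fractile Regression* and in Sen and Chaudhuri (2012), remove the scales by the transformation of Rosenblatt (1952),
$$R(x)=\big(F_1(x_1),F_{2|1}(x_2|x_1),\dots,F_{d|1,\dots,d-1}(x_d|x_1,\dots,x_{d-1})\big).$$
The fractile regression function $m(u)=E\{Y\mid R(X)=u\}$ is invariant under coordinatewise increasing maps. The report proves consistency and conditional asymptotic normality for smoothers in which $R$ is replaced by an estimate.

We ask how accurately $m$ can be estimated, and whether accuracy is lost if the estimate must have the same invariance as $m$. Two cases with $d=2$ illustrate the answers. Rates in this section are stated up to factors $n^{o(1)}$, under the conditions of Section 2.

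*Example 1:* Let $m$ have Hölder smoothness $2$ and the covariate density smoothness $1/4$. The usual rate for estimating $R$ is then $n^{-1/6}$. Yet $m$ can be estimated from the ranks at the rate $n^{-1/3}$, which is optimal even when $R$ is known.

*Example 2:* Let the two smoothness indices be $5$ and $1/10$. The best rate is now $n^{-10/37}$, while the best invariant rate is $n^{-1/5}$.

The problem is one of regression on generated covariates, and the last coordinate of $R$ has the form of the control variable of Imbens and Newey (2009). Mammen, Rothe and Schienle (2012) analyse plug-in local linear estimates, which retain the bias of the first stage. Corrections for an estimated covariate are studied by Wu et al. (2026), and for an estimated conditional distribution by Escanciano and Gazzei (2026). We know of no published minimax rate for $m$ with a rough unknown covariate density, nor of a lower bound specific to invariant estimates.

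The closest precedent for Example 2 is variance estimation with an $\alpha$-smooth mean, $\alpha<1/4$. There the rate is $n^{-2\alpha}$ for an equally spaced design (Wang et al. 2008) and $n^{-4\alpha/(4\alpha+1)}$ for a random design (Shen et al. 2020). Ranks, however, do not form a fixed design. Observations with adjacent ranks are sometimes very close, and the dependence that this creates can be detected. Our main construction cancels it to any prescribed order.

Section 2 describes the model. Section 3 constructs the estimates, and Section 4 gives the matching lower bounds. Section 5 returns to the examples. All proofs are in Section 6, the Appendix.

## 2 Fractile regression and invariant estimates

Fix $d\ge2$, $t\in(0,1)^d$, $\alpha_1,\dots,\alpha_d\in(0,1]$, $\beta\ge1$ and $L\ge2$. Put $p=d-1$ and $b=\lceil\beta\rceil-1$, and write $X=(Z,W)$, where $W=X_d$. Let $\mathcal P$ be the class of laws of $(X,Y)$ satisfying the following conditions.

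**(A1)** $X$ has a density $f$ on $[0,1]^d$ with $1/L\le f\le L$ and $|f(x)-f(x')|\le L\sum_j|x_j-x_j'|^{\alpha_j}$.

**(A2)** $E(Y|X)=m(R(X))$ and $E(Y^2|X)\le L$. The derivatives of $m$ of orders $0,\dots,b$ are bounded by $L$, and those of order $b$ are Hölder with exponent $\beta-b$ and constant $L$.

We observe $n$ independent copies of $(X,Y)$. An estimate is *invariant* if it depends only on the responses and on the ranks of the observations in each coordinate. Let
$$\mathcal E_n=\inf_{\hat m}\sup_{\mathcal P}E|\hat m-m(t)|,$$
and let $\mathcal E_n^{\rm inv}$ be the same quantity with the infimum restricted to invariant estimates.

If the scales are unknown, the natural model is the class $\mathcal P^*$ of laws of $(\phi_1(X_1),\dots,\phi_d(X_d),Y)$, where $(X,Y)$ has a law in $\mathcal P$ and the $\phi_j$ are arbitrary increasing bi-Lipschitz maps. Write $\mathcal E_n^*$ for the minimax risk of all estimates over $\mathcal P^*$. The next result links this risk to invariance. Its proof adapts the Ramsey argument for order-invariant algorithms [see Moran, Snir and Manber (1985)].

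**Theorem 2.1** *Restrict $\mathcal P$ and $\mathcal P^*$ to laws with $Y\in\{-1,1\}$. Then the minimax risk of all estimates over $\mathcal P^*$ equals that of invariant estimates over $\mathcal P$.*

The rates are expressed through $\sigma=\sum_{j<d}1/\alpha_j$, $\sigma_*=\max_{j<d}1/\alpha_j$ and
$$\Lambda=\max\Big\{2+\frac d\beta,\ \frac{2+\sigma}\beta,\ 1+\frac d{2\beta}+\frac\sigma4\Big\},\qquad \Lambda_*=\max\Big\{\Lambda,\frac{\sigma_*}2\Big\}.\tag{1}$$
The notation $\lesssim$ hides constants that depend neither on $n$ nor on the law in $\mathcal P$.

## 3 Estimation of the fractile regression function

We construct an unrestricted and an invariant estimate together. Fix $\lambda>\Lambda$ in the first case and $\lambda>\Lambda_*$ in the second. Define $r,h,J$ and an integer $J_0$ by
$$r=n^{-1/\lambda},\qquad h=r^{1/\beta},\qquad 4^{-J}=r,\qquad 2^{-J_0}\asymp hn^{-\eta}.$$
For a small fixed $\eta>0$ and large $n$,
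$$2^{J_0(2+\sigma)}\le n^{1-\eta},\quad\text{and in the invariant case}\quad 2^{J\sigma_*}\le n^{1-\eta}.\tag{2}$$
The sample is split into a fixed number of parts of size proportional to $n$, and each step uses new parts.

In analysing the invariant estimate we may assume that the margins of $X$ are uniform. Passing to the copula changes neither $m$ nor the ranks, and preserves (A1) with a larger constant.

*Cells.* At level $l$, divide axis $j\le p$ into $2^{\lceil l/\alpha_j\rceil}$ intervals. This gives nested partitions of $[0,1]^p$ into $k_l\asymp2^{l\sigma}$ cells. The unrestricted estimate uses equal intervals. The invariant estimate cuts at the dyadic sample quantiles of one part, up to level $\max(J_0,J)$. Its finer levels are needed only in the proof and are defined by bisection.

Let $\rho_I$ be the length of an interval $I$ divided by its nominal dyadic length. By (2) and binomial tail bounds, with probability $1-O(1/n)$,
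$$\sup_I|\rho_I-1|\le n^{-\eta/3}.\tag{3}$$

*A pilot estimate.* Write $R_j=N_j/D_j$, where $D_j$ is the density of $(X_1,\dots,X_{j-1})$ and $D_1=1$. Each function $A$ among the $N_j$ and $D_j$ has a representation
$$\int_BA(z,w)\,dz=P(Z^*\in B,\ W^*\le w).\tag{4}$$
Here $Z^*=(X_1,\dots,X_{j-1},V_j,\dots,V_p)$, with independent uniform $V$'s, and $W^*$ is chosen as follows:

- for $D_j$, take $W^*=-\infty$;
- for $N_d$, take $W^*=W$;
- for $N_j$ with $j<d$, take $W^*=-\infty$ if $X_j\le V_j$, and $W^*=+\infty$ otherwise.

In the invariant case, $V_i$ is the $i$th coordinate of a separate observation. In the unrestricted case it is generated artificially, and can be averaged out at the end.

Estimate (4) by empirical frequencies on the cells of level $J_0$, using the same $Z^*$'s for $N_j$ and $D_j$, and multiply by $k_{J_0}$. This defines $\hat N_j$, $\hat D_j$ and $\hat R_j=\hat N_j/\hat D_j$. Each $A$ varies in $z$ by $O(2^{-J_0})$ on a cell, and the expected cell counts are at least of order $4^{J_0}n^\eta$. Binomial tail bounds and the Dvoretzky–Kiefer–Wolfowitz inequality within cells give, with probability $1-O(1/n)$,
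$$\|\hat R-R\|_\infty\lesssim hn^{-\eta},\qquad \|\hat D_j/D_j-1\|_\infty\lesssim n^{-\eta/3}.\tag{5}$$

*The final estimate.* Let $Q(v)$ be the vector of monomials $v^k$, $|k|\le b$, and put
$$K(x)=h^{-d}Q\Big(\frac{\hat R(x)-t}h\Big)\mathbf 1\{\|\hat R(x)-t\|_\infty\le h\}.$$
With the pilot held fixed, define
$$g=E\{K(X)Y\},\qquad \mu_k=E\{K(X)(R(X)-t)^k\}.$$
The pilot only supplies the weights $K$; the moments $\mu_k$ involve the true $R$.

**Lemma 3.1** *Given cells and a pilot satisfying (3) and (5), each $\mu_k$ has an estimate $\hat\mu_k$ whose mean absolute error, outside an event of probability $O(1/n)$, is $O(r\log^Cn)$ for a constant $C$. In the invariant case $\hat\mu_k$ depends only on ranks.*

The proof uses Haar expansions of integral functionals, as in Kerkyacharian and Picard (1996) and Tchetgen et al. (2008).

Let $\hat g$ be the sample mean of $K(X)Y$ over a new part. Choose $\hat\theta$ to minimize $\|\hat g-\sum_k\theta_k\hat\mu_k\|$ subject to $|\theta_k|\le L$, and set $\hat m=\hat\theta_0$.

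**Theorem 3.2** *Both estimates satisfy $\sup_{\mathcal P}E|\hat m-m(t)|\lesssim n^{-1/\lambda}\log^Cn$.*

## 4 Lower bounds and minimax rates

The first bound is specific to ranks. Further smoothness of $m$ does not remove it.

**Theorem 4.1** *For every $\epsilon>0$ we have $\mathcal E_n^{\rm inv}\gtrsim n^{-2/\sigma_*-\epsilon}$. This remains true if $Y\in\{-1,1\}$, $Z$ is uniform, and $m$ is known to be one of two polynomials in $u_d$ of degree at most four, which may depend on $n$.*

Suppose that $k$ points fall in a short interval and only their order is recorded. The joint density of their values of $(W,Y)$ is then a $k$-fold iterated integral, that is, a term of the signature of a path in the sense of Chen (1957). We construct two priors whose expected signatures nearly agree. Matching expected signatures is also the basis of the cubature of Lyons and Victoir (2004).

The second bound applies to all estimates.

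**Theorem 4.2** *For every $\epsilon>0$ we have $\mathcal E_n\gtrsim n^{-1/\Lambda-\epsilon}$. This remains true if $Y\in\{-1,1\}$.*

The first term of $\Lambda$ is the classical one of Stone (1980). The second arises because uncertainty about $R$ hides the phase of a rapidly oscillating surface. The third reflects a bias that is quadratic in the unresolved part of $R$. For it we use random signs in the manner of Birgé and Massart (1995) and Robins et al. (2009), localized as in Kennedy et al. (2024).

Theorems 2.1, 3.2, 4.1 and 4.2 together give the main result.

**Theorem 4.3** *Under (A1) and (A2), with $\alpha_j\in(0,1]$, $\beta\ge1$ and $t\in(0,1)^d$,*
$$\mathcal E_n=n^{-1/\Lambda+o(1)},\qquad \mathcal E_n^{\rm inv}=n^{-1/\Lambda_*+o(1)},\qquad \mathcal E_n^*=n^{-1/\Lambda_*+o(1)}.$$

## 5 The rates in examples

*Example 1:* By (1), the exponent $\beta/(2\beta+d)$ for known $R$ is attainable exactly when
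$$\sigma\le\min\{2\beta+d-2,\ 4+2d/\beta\}.$$
It is then attainable from ranks. For two covariates and any $\beta\ge2$, it suffices that $\alpha_1\ge1/4$.

*Example 2:* Invariance costs a power of $n$ exactly when
$$\sigma_*>(\sigma-\sigma_*)+4+2d/\beta\qquad\text{and}\qquad\beta\sigma_*>2(2+\sigma).$$
Thus one conditioning coordinate must be rougher than all the others combined. The second inequality follows from the first if $\beta\ge4$, and fails if $\beta\le2$. For equal $\alpha_j=\alpha$, the criterion becomes
$$d=2\quad\text{and}\quad\alpha<\min\Big\{\frac{\beta}{4\beta+4},\frac{\beta-2}4\Big\}.$$

The following values are for $\beta=5$.

| $d$ | $(\alpha_1,\dots,\alpha_{d-1})$ | $\Lambda$ | $\Lambda_*$ |
|---|---|---|---|
| 2 | $1/10$ | 3.7 | 5 |
| 3 | $(1/10,\,1)$ | 4.05 | 5 |
| 3 | $(1/10,\,1/10)$ | 6.3 | 6.3 |

Our estimates use the smoothness indices and are designed to identify the exponents. We do not determine the subpolynomial factors.

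## 6 Appendix

**Proof of Theorem 2.1** An invariant estimate has the same maximal risk over both classes, which gives one inequality.

For the other, fix $\delta>0$ and an estimate $T$, which we may truncate to $[-1,1]$. For an $n\times d$ integer matrix $k$, let $\bar T(k,y)=ET(k+V,y)$, with $V$ uniform on $[0,1]^{n\times d}$.

Split each set of $nd$ positive integers into $d$ consecutive groups of size $n$. Colour the set by the list of values of $\bar T$, rounded to precision $\delta$, over all $y$ and all ways of arranging group $j$ in column $j$. Ramsey's theorem gives an infinite set whose $nd$-subsets all have one colour. This colour defines an invariant estimate $T^*$. Take consecutive blocks $A_1,\dots,A_d$ of $N$ elements each from that set. Then $|\bar T-T^*|\le\delta$ whenever, for each $j$, column $j$ has distinct entries in $A_j$.

Let $k_{ij}$ be the $i$th element of $A_j$. Put $\phi_j(x)=k_{ij}+Nx-i+1$ on $[(i-1)/N,\ i/N-N^{-2}]$, and extend $\phi_j$ to an increasing piecewise linear map.

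Fix a law in $\mathcal P$ with binary $Y$, and let $N\to\infty$. With probability tending to one, the observations lie in distinct intervals of this form in each coordinate. The joint density of $(X,Y)$ is continuous in $x$. Hence the fractional parts of $NX$ become, in total variation, uniform and independent of the integer parts and of $Y$. By Jensen's inequality, the risk of $T$ at the transformed law is at least the risk of $T^*$ at the original law minus $\delta+o(1)$. Take the supremum over laws and let $\delta\to0$. □

**Proof of Lemma 3.1** *Reduction to products.* Replace $1/D_j$ by $\sum_{s<s_0}(\hat D_j-D_j)^s/\hat D_j^{s+1}$. By (5), the error is $O(1/n)$ for a large fixed $s_0$. Since $R(X)$ is uniform, $K$ is supported on a set of volume $O(h^d)$. So each component of $\mu_k$ is, up to $O(1/n)$, a sum of a bounded number of integrals
$$I=\int c\,A_0A_1\cdots A_q\,dx.$$
Here $A_0=f$, the other $A_i$ have the form (4), and $q$ is bounded. The known function $c$ is constant in $z$ on cells of level $J_0$, with $\int|c|\lesssim1$ and $\int c^2\lesssim h^{-d}$.

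*Truncation.* Let $\Pi_l$ denote averaging in $z$ over cells of level $l$. Put $\Delta_{J_0}=\Pi_{J_0}$ and $\Delta_l=\Pi_l-\Pi_{l-1}$ for $l>J_0$. Write $\bar l=l$ for $l>J_0$ and $\bar l=0$ for $l=J_0$. By (A1), $\|\Delta_lA_i\|_\infty\lesssim2^{-\bar l}$, and so
$$I=\sum_{l_0,\dots,l_q\ge J_0}\int c\prod_i\Delta_{l_i}A_i\,dx.$$
The terms with $\sum\bar l_i>2J$ total $O(r\log^qn)$. A term vanishes if its largest level exceeds $J_0$ and occurs only once. It therefore suffices to estimate $O(\log^{q+1}n)$ quantities
$$\int c\prod_i\Pi_{l_i}A_i\,dx,\qquad J_0\le l_i\le\max(J_0,J),\quad\sum\bar l_i\le2J,\tag{6}$$
each with error $O(r)$.

*Known cell volumes.* Take $(Z_0^*,W_0)$ distributed as $X$, and $(Z_i^*,W_i^*)$ as in (4), from $q+1$ independent parts. Let $B_i$ be the cell of level $l_i$ containing $Z_i^*$. Then
$$H=\prod_{i\ge1}\mathbf 1\{W_i^*\le W_0\}\int c(z,W_0)\prod_{i\ge0}\frac{\mathbf 1_{B_i}(z)}{|B_i|}\,dz$$
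is unbiased for (6). Average $H$ over all choices of one element from each part. By Hoeffding's decomposition, the variance of the average is $\lesssim\sum_{S\ne\emptyset}n^{-|S|}EH_S^2$, where $H_S$ is the conditional mean given the variables indexed by $S$.

Let $i_*\in S$ have the largest level in $S$. Then $H_S=0$ unless $B_{i_*}\subset B_i$ for all $i\in S$. In that case,
$$|H_S|\lesssim\prod_{i\in S\setminus\{i_*\}}k_{l_i}\ \int|c(Z_{i_*}^*,w)|\,\omega(dw),$$
where $\omega$ is the point mass at $W_0$ if $0\in S$, and Lebesgue measure otherwise. The densities of $(Z_0^*,W_0)$ and of the $Z_i^*$ are bounded, so
$$n^{-|S|}EH_S^2\lesssim\frac1{nh^d}\prod_{i\in S\setminus\{i_*\}}\frac{k_{l_i}}n.\tag{7}$$

Put $k_*=2^{J\sigma}=r^{-\sigma/2}$, which is at most $n^2$. Suppose that exactly $s\ge1$ factors of the product exceed one. Their levels exceed $J_0$ and are at most $l_{i_*}$, so by (6) they sum to at most $2Js/(s+1)$. The product is therefore $\lesssim k_*^{2s/(s+1)}n^{-s}\le k_*/n$. The variance is thus
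$$\lesssim\frac1{nh^d}+\frac{r^{-\sigma/2}}{n^2h^d}\lesssim r^2,$$
by the first and third terms of $\Lambda$. This settles the unrestricted case.

*Unknown cell volumes.* Fix an index of largest level, and call its cell $B$. One factor $|B|$ cancels in $H$, and we can write $H=\gamma_BH^\circ$. Here $H^\circ$ uses nominal volumes and is computed from ranks. The factor $\gamma_B$ is a product of $pq$ numbers $1/\rho_I$, over the sides $I$ of cells containing $B$.

By (3), truncating $1/\rho=\sum_s(1-\rho)^s$ approximates $\gamma_B$ to within $O(1/n)$ by a fixed polynomial in the $\rho_I$. In each monomial, replace the $e$th factor by $\hat\rho_I^{(e)}$, the frequency of $I$ in the $e$th new part divided by its nominal length. This is unbiased for $\rho_I$ because the margins are uniform. Call the resulting polynomial $\hat\gamma_B$, and average $\hat\gamma_BH^\circ$.

By (2), all the $\hat\rho_I^{(e)}$ are at most $2$ outside an event of probability $O(1/n)$. Given such values, (7) still holds. The conditional mean is $\sum_Bv_B\hat\gamma_B$, where $|v_B|\lesssim\int_{B\times[0,1]}|c|$, while the target is $\sum_Bv_B\gamma_B$.

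Replace the factors $\hat\rho$ by $\rho$ one at a time. Given the other parts, each change is a centred sample mean. By the Cauchy–Schwarz inequality its variance is
$$\lesssim\frac1n\sum_I\frac1{|I|}\Big(\int_{\{x_j\in I\}}|c|\Big)^2\le\frac1n\int c^2\lesssim r^2,$$
where $I$ runs over the intervals of the relevant level and axis $j$. The number of changes is bounded, which completes the proof. □

**Proof of Theorem 3.2** Since $|\hat m|\le L$, the exceptional events contribute $O(1/n)$. By (5) and the uniformity of $R(X)$, the matrix with columns $h^{-|k|}\mu_k$ converges, uniformly over $\mathcal P$, to the positive definite matrix $\int_{[-1,1]^d}QQ^{\mathsf T}$.

Let $\theta_k=\partial^km(t)/k!$. Taylor's formula gives $g=\sum\theta_k\mu_k+O(h^\beta)$. As $\theta$ is feasible in the minimization,
$$|\hat\theta_0-\theta_0|\lesssim\Big\|\sum_k(\hat\theta_k-\theta_k)\mu_k\Big\|\lesssim h^\beta+\|\hat g-g\|+\sum_k\|\hat\mu_k-\mu_k\|.$$
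Now use $E\|\hat g-g\|\lesssim(nh^d)^{-1/2}\le r$ and Lemma 3.1. □

In all the lower bounds, $Z$ is uniform and $Y\in\{-1,1\}$. If $F(w|z)$ is the conditional distribution function of $W$, then $R(x)=(z,F(w|z))$. With $m=\partial M/\partial u_d$, the density of $(W,Y)$ given $Z=z$ is
$$\tfrac12\,\partial_w\{F(w|z)+y\,M(z,F(w|z))\}.\tag{8}$$
We use Le Cam's bound. If $m(t)$ is constant under each of two priors, the two values differ by $\Delta$, and the mixture laws of the data are within total variation $1/2$, then the maximal risk is at least $\Delta/4$. Below, $c_0$ is a sufficiently small constant and $n$ is large.

We need a lemma on paths. Fix an integer $q$. For a bounded measurable path $x$ from $[0,1]$ into a finite-dimensional space, put
$$\mathsf S(x)=\Big(k!\int_{s_1<\dots<s_k}x(s_1)\otimes\cdots\otimes x(s_k)\,ds\Big)_{k=0}^q,$$
with zeroth component $1$. Define spaces of polynomials in $w$ by
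$$\mathcal X_D=\{w(1-w)P:\deg P\le D\},\qquad\mathcal Z_D=\{w^2(1-w)^2P:\deg P\le2D\}.$$
Let $\mathcal A_D=\{1\}\times\mathcal X_D\times\mathcal Z_D$ and $\iota(\xi)=(1,\xi,\xi^2/4)$. A *loop* is a Lipschitz path $\gamma$ in some $\mathcal X_D$ with $\gamma(0)=\gamma(1)=0$.

**Lemma 6.1** *If $x$ is a bounded measurable path in $\mathcal A_D$, then $\mathsf S(x)$ lies in the linear span $\mathcal S_D$ of the vectors $\mathsf S(\iota\circ\gamma)$, where $\gamma$ ranges over loops in $\mathcal X_D$.*

**Proof** The space $\mathcal S_D$ is finite-dimensional, hence closed. The map $\mathsf S$ is continuous along bounded weak-* convergent sequences of paths. Indeed, by induction on $k$, the iterated integrals over $[0,s]$ converge uniformly in $s$.

By polarization, the squares of elements of $\mathcal X_D$ span $\mathcal Z_D$. Considering $\iota(0)$ and $\iota(\pm\xi)$, we see that $\iota(\mathcal X_D)$ has affine hull $\mathcal A_D$. Choose a simplex $\Sigma$ of full dimension in $\mathcal A_D$ with vertices in $\iota(\mathcal X_D)$.

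Every path in $\Sigma$ is a weak-* limit of step paths through the vertices: on each of many short intervals, divide the time according to the average barycentric coordinates. Every such step path is a bounded almost everywhere limit of paths $\iota\circ\gamma$, obtained by inserting short linear pieces in $\gamma$ at the jumps and at both ends. So the claim holds for paths in $\Sigma$.

For general $x$, take $x^\circ$ in the interior of $\Sigma$. Then $\mathsf S(x^\circ+\tau(x-x^\circ))$ is a polynomial in $\tau$ that lies in $\mathcal S_D$ for small $\tau$. It therefore does so for $\tau=1$. □

**Proof of Theorem 4.1** Choose $j<d$ with $\alpha_j=1/\sigma_*$. Fix $\eta>0$ and integers $q,N>1/\eta$, and put
$$\ell=1/\lceil n^{1+\eta}\rceil,\qquad a=c_0\ell^{\alpha_j},\qquad\kappa=n^{-\eta}.$$
The two surfaces are $m_i(u)=M_i'(u_d)$, where
$$M_0(v)=v^2/4,\qquad M_1=M_0+\kappa a^2\Psi,\qquad\Psi(v)=v^2(1-v)^2(v-t_d).$$
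They satisfy (A2), and differ at $t$ by $\kappa a^2t_d^2(1-t_d)^2$.

*One bin.* Divide axis $j$ into bins of length $\ell$. On a bin carrying the loop $\gamma$, set $F(w|z)=w+a\gamma(s)(w)$, where $s\in[0,1]$ is the relative position of $z_j$ in the bin. Define the linear map
$$\mathcal L(x_0,\xi,\zeta)=\tfrac12\partial_w\{x_0(w+yw^2/4)+a\xi(1+yw/2)+ya^2\zeta\}.$$
Under $m_i$, the density (8) equals $\mathcal L(x_i^\gamma(s))$, where
$$x_0^\gamma=\iota\circ\gamma,\qquad x_1^\gamma=\big(1,\ \gamma,\ \gamma^2/4+\kappa\Psi(w+a\gamma)\big).$$
Suppose that the bin contains $k\le q$ observations, listed in increasing order of $Z_j$. The joint density of their values of $(W,Y)$ is $\mathcal L^{\otimes k}$ applied to the $k$th component of $\mathsf S_i(\gamma):=\mathsf S(x_i^\gamma)$. Extend $\mathsf S_i$ linearly to finitely supported signed measures on loops.

*One correction.* The polynomial $w+a\gamma(s)$ is divisible by $w$, and $1-w-a\gamma(s)$ is divisible by $1-w$. Hence $x_1^\gamma$ lies in one space $\mathcal A_D$ for all real $\kappa$ and $a$.

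By Lemma 6.1, $\mathsf S_1(\gamma)-\mathsf S_0(\gamma)$ takes values in $\mathcal S_D$. It is a polynomial in $(\kappa,a)$ that is divisible by $\kappa$. Express each of its coefficients, once and for all, as a finite combination of values of $\mathsf S_0$. This gives
$$\mathsf S_1(\gamma)=\mathsf S_0(\gamma)+\kappa\,\mathsf S_0(\tau_\gamma).\tag{9}$$
The signed measure $\tau_\gamma$ is carried by a finite set depending only on $\gamma$, and its total variation is bounded for $\kappa,a\in(0,1]$. The zeroth component of (9) shows that its total mass is zero.

*The priors.* The negative part of $\tau_\gamma$ must be moved to the other hypothesis, where it needs a smaller correction of its own. Let $\nu_0^-$ be the point mass at the zero loop, and define successive Jordan decompositions
$$\nu_{i+1}^+-\nu_{i+1}^-=\int\tau_\gamma\,\nu_i^-(d\gamma).$$
Put
$$\pi_1=\sum_{i=0}^{N-1}\kappa^i\nu_i^-,\qquad\pi_0=\nu_0^-+\sum_{i=1}^{N-1}\kappa^i\nu_i^+.$$
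These positive measures have the same mass, which is at least one. Integrating (9) against $\kappa^i\nu_i^-$ and summing over $i<N$ gives
$$\mathsf S_1(\pi_1)-\mathsf S_0(\pi_0)=\kappa^N\mathsf S_0(\nu_N^+-\nu_N^-).\tag{10}$$
All loops involved belong to a finite set that does not depend on $n$ or $c_0$, and the masses of $\nu_N^\pm$ are bounded.

Under hypothesis $i$, draw the loops of different bins independently from the normalized $\pi_i$. Since loops vanish at their ends, $f=1+a\,\partial_w\gamma$ is continuous. We have $|f-1|\lesssim a$, and the Lipschitz constants of $f$ are $O(a/\ell)$ in $z_j$ and $O(a)$ in $w$. As $a\ell^{-\alpha_j}=c_0$, (A1) holds.

*Indistinguishability.* Reveal the bin of each observation, the order within bins, all coordinates other than $Z_j$, and the responses. Every invariant estimate is a function of these data. The bins, the orders and the other coordinates of $Z$ have the same law under both hypotheses. Given them, the values of $(W,Y)$ in different bins are independent.

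By (10), the two laws in a bin with at most $q$ observations are within total variation $O(\kappa^N)$. There are at most $n$ occupied bins, and some bin has more than $q$ observations with probability at most $n^{q+1}\ell^q$. The total variation distance is therefore $O(n^{1-\eta N}+n^{1-\eta q})$, which tends to zero.

The risk is thus $\gtrsim\kappa a^2\asymp n^{-\eta-2\alpha_j(1+\eta)}$, and $\eta$ is arbitrary. □

**Proof of Theorem 4.2** We treat the three terms of $\Lambda$ in turn. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to zero near $0$ and $1$, and equal to one near $t_d$.

**(a) The first term.** Take $f=1$ and $h=n^{-1/(2\beta+d)}$. Compare $m=0$ with a smooth bump of height $c_0h^\beta$ and width $h$ at $t$. The Kullback–Leibler divergence of the samples is $O(c_0^2)$, so the risk is $\gtrsim h^\beta$.

**(b) The second term.** For $0<\eta<2/\sigma$, put
$$a=n^{-(1+\eta)/(2+\sigma)},\quad T=n^{\eta/2^{p+2}},\quad h=a/T,\quad\varepsilon_j=1/\lceil(c_0/a)^{1/\alpha_j}\rceil.$$
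Divide $[0,1]^p$ into cells with sides $\varepsilon_j$. Let $B_v$ be the multilinear hat functions at the vertices, so that $\sum_vB_v=1$. Let the $\xi_v$ be independent integers with $P(\xi_v=i)\propto\omega(i/T)$, for a smooth bump $\omega\ge0$ supported on $[-1,1]$. Set
$$\delta(z)=h\sum_v\xi_vB_v(z),\qquad F(w|z)=w+\delta(z)\chi(w),$$
$$m_\pm(u)=\pm c_0h^\beta\varphi(u_d)\cos\{\pi(u_d-t_d)/h\}.$$
Here $\varphi$ is smooth, $\varphi(t_d)=1$, and its support lies in the interior of $\{\chi=1\}$. Both (A1) and (A2) hold. We show that the two mixtures merge in total variation. This gives risk $\gtrsim h^\beta$, which suffices because $\eta$ is arbitrarily small.

Condition on the $Z$'s. There are at most $n$ cells, and with probability tending to one each holds $O(n^{-\eta}a^{-2})$ observations. For a cell $c$ and $|s|\le2$, let $G_c^\pm(\xi;s)$ be the product, over its observations, of
$$1+(\delta+sa)\chi'(w)\pm y\,c_0h^\beta\varphi(w+\delta+sa)\cos\{\pi(w+\delta-t_d)/h\}.$$
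Then $G_c^\pm(\xi;0)$ is the likelihood of the cell relative to the uniform law. Adding an integer $i$ at all its vertices gives
$$G_c^\pm(\xi+i;0)=G_c^{\pm(-1)^i}(\xi;i/T).\tag{11}$$

Each factor is one plus a function of mean zero. Since $\beta\ge1$, that function and each of its $s$-derivatives are $O(a)$. On expanding the product, the terms indexed by different sets of observations are orthogonal. So for a cell with $n_c$ observations and each fixed $l\ge0$,
$$\|\partial_s^l(G_c^\pm-1)\|_2^2\le\sum_{e\ge1}\binom{n_c}{e}e^{2l}(C_la)^{2e}\lesssim n^{-\eta}.\tag{12}$$

Let $g_c$ be the pointwise minimum of $G_c^\pm(\xi;0)$ over both signs and the $O(T^{2^p})$ possible vertex values. Put $E_c^\pm=G_c^\pm-g_c$. At $s=0$ this is nonnegative, and its integral $\pi_c=1-\int g_c$ depends on neither $\xi$ nor the sign. By (12), $\pi_c\lesssim T^{2^p}n^{-\eta/2}=n^{-\eta/4}$.

Call two cells adjacent if they share a vertex. For a connected set $\mathcal C$ of cells, put $\Phi_{\mathcal C}^\pm=E_\xi\prod_{c\in\mathcal C}E_c^\pm(\xi;0)$. The mixture densities are
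$$\sum_S\ \prod_{c\notin S}g_c\prod_{\mathcal C\text{ a component of }S}\Phi_{\mathcal C}^\pm,$$
where $S$ runs over all sets of cells. Change the sign in one component at a time. For a given $\mathcal C$, the integrals of the remaining factors are products of terms $\pi_c$ and $1-\pi_c$, and they sum over $S$ to at most one. The $L^1$ distance of the mixtures is therefore at most
$$\sum_{\mathcal C\text{ connected}}\|\Phi_{\mathcal C}^+-\Phi_{\mathcal C}^-\|_1.$$

There are at most $nC^e$ connected sets of $e$ cells, each contributing at most $2(Cn^{-\eta/4})^e$. So the sets with more than a large fixed number of cells contribute $o(1)$.

For each remaining $\mathcal C$, group the values of $\xi$ on its vertices into lines $\{\xi+i:i\in\mathbb Z\}$, with base points $\xi$ of positive probability. By (11), a line contributes $\sum_i(-1)^iH(i/T)$, divided by the normalizing constant of the prior on these vertices, where
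$$H(s)=\prod_v\omega(\xi_v/T+s)\Big\{\prod_{c\in\mathcal C}E_c^+(\xi;s)-\prod_{c\in\mathcal C}E_c^-(\xi;s)\Big\}.$$
This function vanishes for $|s|\ge2$, and by (12) each of its derivatives is bounded in $L^1$. Summation by parts $l$ times bounds the $L^1$ norm of the alternating sum by $O(T^{1-l})$. The number of lines is at most a constant times the normalizing constant. These sets $\mathcal C$ thus contribute $O(nT^{1-l})$ in all, which tends to zero for large $l$.

**(c) The third term.** We may assume that it is strictly the largest. Comparison with the first term gives $\sigma/4>1+d/(2\beta)$, so $\Lambda<\sigma/2$. Comparison with the second then gives $\beta>2$. Put
$$r=n^{-1/\Lambda},\quad h=r^{1/\beta},\quad a=c_0\sqrt r,\quad\varepsilon_j=r^{1/(2\alpha_j)}.$$
Then $a\le c_0h$, $\varepsilon_j\le h$ and $n\prod_j\varepsilon_j=nr^{\sigma/2}\to0$.

Let $B(x)=\cos(\pi x/2)\mathbf 1\{|x|\le1\}$. With independent fair signs $s_v$, define
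$$\xi(z)=\sum_{v\in\mathbb Z^p}s_v\prod_jB(z_j/\varepsilon_j-v_j).$$
This field is bounded, with $E\xi(z)=0$ and $E\xi(z)^2=1$ for every $z$. Choose a smooth $\Psi$ supported in $[-1,1]^d$, with $|\Psi|\le1/2$ and $\partial_d\Psi(0)>0$. The hypotheses are
$$M_0(u)=u_d^2/4,\qquad F_0=w+a\xi(z)\chi(w),$$
$$M_1(u)=u_d^2/4+\tfrac12a^2h\Psi((u-t)/h),\qquad F_1=w+a\xi(z)\{\chi(w)+h\psi(z,w)\}.$$
With $t'=(t_1,\dots,t_p)$, the nonrandom function $\psi$ is defined by
$$\psi=-\tfrac12h\psi^2-E\,\Psi\Big(\frac{z-t'}h,\ \frac{w-t_d+a\xi(z)(1+h\psi)}h\Big).\tag{13}$$

The right side is a contraction of $[-1,1]$ with constant $O(h)$. It and its first derivatives in $\psi$ and $w/h$ are uniformly bounded and Lipschitz in $\psi$, $w/h$ and the $z_j/\varepsilon_j$. Hence $\psi$ and $h\partial_w\psi$ are uniformly bounded and Lipschitz in $w/h$ and the $z_j/\varepsilon_j$. Also, $\psi$ vanishes outside a cube $\Gamma$ of side $O(h)$ around $t$, on which $\chi=1$. So (A1) and (A2) hold, and $m_1(t)-m_0(t)\asymp r$.

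We have $EF_0=EF_1=w$, and (13) gives $EM_0(z,F_0)=EM_1(z,F_1)$. The two densities (8) therefore have a common mean $\bar p$, which is bounded above and away from zero. Write them as $\bar p(1+e_0)$ and $\bar p(1+e_1)$. Then $Ee_i=0$, $|e_i|\lesssim a$, and $e_0=e_1$ outside $\Gamma$.

Condition on the $Z$'s, and join two observations if their $j$th coordinates differ by at most $2\varepsilon_j$ for every $j\le p$. Different components of this graph involve different signs, so they are independent.

For a singleton the two mixture laws agree. For a component of size $k\ge2$, consider the mixture densities relative to $\prod\bar p$. Both are at least $2^{-k}$. Their difference is $O(2^ka^2)$, because the linear terms have mean zero, and it vanishes unless some observation lies in $\Gamma$. The squared Hellinger distance is thus at most $C^ka^4h$ times the number of $Z$'s of the component that lie in the projection of $\Gamma$.

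Counting spanning trees, the expected number of such $Z$'s in components of size $k$ is
$$\lesssim nh^p\binom{n-1}{k-1}k^{k-2}(4^pr^{\sigma/2})^{k-1}\le nh^p(Cnr^{\sigma/2})^{k-1}.$$
Squared Hellinger distance is subadditive over independent components. Its expectation for the whole sample is therefore $\lesssim a^4n^2h^dr^{\sigma/2}=c_0^4$. Le Cam's bound gives risk $\gtrsim r$. □

## References

[1] BIRGÉ, L. and MASSART, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23**, 11–29.

[2] CHEN, K.-T. (1957). Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. *Ann. Math.* **65**, 163–178.

[3] ESCANCIANO, J.C. and GAZZEI, G. (2026). Debiasing functionals of conditional distributions. arXiv:2610.38529.

[4] IMBENS, G.W. and NEWEY, W.K. (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* **77**, 1481–1512.

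[5] KENNEDY, E.H., BALAKRISHNAN, S., ROBINS, J.M. and WASSERMAN, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* **52**, 793–816.

[6] KERKYACHARIAN, G. and PICARD, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* **24**, 485–507.

[7] LYONS, T. and VICTOIR, N. (2004). Cubature on Wiener space. *Proc. R. Soc. Lond. A* **460**, 169–198.

[8] MAHALANOBIS, P.C. (1960). A method of fractile graphical analysis. *Econometrica* **28**, 325–351.

[9] MAMMEN, E., ROTHE, C. and SCHIENLE, M. (2012). Nonparametric regression with nonparametrically generated covariates. *Ann. Statist.* **40**, 1132–1170.

[10] MORAN, S., SNIR, M. and MANBER, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *J. ACM* **32**, 938–949.

[11] ROBINS, J., TCHETGEN TCHETGEN, E., LI, L. and VAN DER VAART, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**, 1305–1321.

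[12] ROSENBLATT, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* **23**, 470–472.

[13] SEN, B. and CHAUDHURI, P. On fractile regression. Technical report, Indian Statistical Institute.

[14] SEN, B. and CHAUDHURI, P. (2012). On fractile transformation of covariates in regression. *J. Amer. Statist. Assoc.* **107**, 349–361.

[15] SHEN, Y., GAO, C., WITTEN, D. and HAN, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589–3618.

[16] STONE, C.J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8**, 1348–1360.

[17] TCHETGEN, E., LI, L., ROBINS, J. and VAN DER VAART, A. (2008). Minimax estimation of the integral of a power of a density. *Statist. Probab. Lett.* **78**, 3307–3311.

[18] WANG, L., BROWN, L.D., CAI, T.T. and LEVINE, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36**, 646–664.

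[19] WU, J., BONVINI, M., KENNEDY, E.H., BRAND, J.E. and XIE, Y. (2026). On regression with estimated covariates and conditional effects given the propensity score. arXiv:2607.27685.
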